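# The Sample Complexity of Nuclear Norm Penalties for Multi-Index Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a regression function depends on a few linear combinations of its $d$ inputs, its partial derivatives span a space of low dimension, which suggests penalizing a nuclear norm. We determine how much such convex penalties can gain over kernel methods under Gaussian design. Up to logarithmic factors, fitting the degree-$p$ part of the function takes $d^{p-1}$ samples with the nuclear norm of the gradient, and $d^{\lceil p/2\rceil}$ samples with the best nuclear norm of polynomial size. The lower bound needs no complexity-theoretic assumption. It holds for the Rademacher complexity of every model penalized by the nuclear norm of a linear image of its parameters, with arbitrary features. When the model respects polynomial degree, it holds for the risk of the estimator itself, under any tuning. Penalties on higher derivatives attain it.

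## 1. Introduction

In multi-index regression we observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ in $\mathbb R^d\times\mathbb R$, and wish to estimate
$$f^*(x)=\mathbb E(Y\mid X=x)=g(Q^\top x).$$
The link $g$ and the $d\times r$ matrix $Q$ are unknown, and $r$ is much smaller than $d$. We take $X$ to be standard Gaussian; Bruna and Hsu (2025) survey this setting. Kernel methods do not profit from a small $r$. With $n=d^\beta$ samples and noninteger $\beta$, they fit only a polynomial of degree $\lfloor\beta\rfloor$ (see Ghorbani et al., 2021, for the spherical case). Nonconvex methods can learn a polynomial link of any fixed degree from a number of samples nearly linear in $d$ (Chen and Meka, 2020).

It is natural to ask whether a tractable convex penalty can do the same. Bach (2017) showed that the convex hull of ridge functions adapts to the hidden subspace, and left open whether a tractable relaxation keeps its generalization bounds. A concrete candidate comes from the matrix $\mathbb E[\nabla f^*\nabla f^{*\top}]$, which has rank at most $r$. The corresponding convex penalty is
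$$\operatorname{tr}\sqrt{\mathbb E[\nabla f\,\nabla f^\top]}.\tag{1.1}$$
This is the functional nuclear norm of Foygel et al. (2013), applied to the gradient. Rosasco et al. (2013) use a coordinatewise version for variable selection. Follain and Bach (2024) use weighted versions of (1.1) to learn the subspace, and Parkinson et al. (2025) relate such penalties to weight decay. To our knowledge, it has not been determined whether (1.1), or any other nuclear norm of manageable size, removes the curse of dimensionality.

Partial gains are known for related models. Quadratic approximations to neural networks learn low-rank polynomials of degree $p$ from about $d^{p-1}$ samples (Bai and Lee, 2020), and from about $d^{\lceil p/2\rceil}$ samples on top of a random representation (Chen et al., 2020). The same exponents arise in tensor recovery, for the sum of the nuclear norms of the unfoldings and for the most nearly square unfolding (Mu et al., 2014). The lower bounds of Mu et al. (2014), Oymak et al. (2015) and Kliesch et al. (2019) concern exact recovery with a given combination of norms. They leave room for a better choice of features or of matrix.

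In this paper we show that no such choice improves on $d^{\lceil p/2\rceil}$. In Section 2 we consider all linear models penalized by the nuclear norm of a matrix that has $m$ rows and depends linearly on the parameters. The features and the number of columns are arbitrary. The critical sample size for degree $p$ is
$$n_p(m)=\max\Bigl\{\frac{d^p}{m},\ \frac{d^{\lceil p/2\rceil}}{\log^p m}\Bigr\}.\tag{1.2}$$
Section 3 proves an inequality for the Hermite coefficients of a matrix of functions. Section 4 deduces that a model which represents ridge functions cheaply must represent a large linear space almost as cheaply. In Section 5 this gives a lower bound of order $\sqrt{n_p(m)/n}$ on Rademacher complexity, for all models. For models that respect degree, it also shows that penalized estimators miss the degree-$p$ component altogether when $n\ll n_p(m)$.

Section 6 gives matching upper bounds. With $n=d^\beta$ samples, the gradient penalty fits exactly one more degree than a kernel, and the best nuclear norm fits exactly twice as many. Examples are given in Section 7.

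These lower bounds differ from those for correlational queries (Damian et al., 2022), which require the low-order Hermite coefficients of the link to vanish. Ours apply to links that are easy to learn by other means, such as the ReLU. The closest result in spirit is the barrier of Efremenko et al. (2018) for rank methods in arithmetic complexity. There the exponent $\lfloor p/2\rfloor$ limits the ranks of linear images of a tensor.

## 2. Nuclear Norm Models

We write $\|f\|$ and $\langle f,g\rangle$ for the norm and inner product of $L^2(N(0,I_d))$, and $\|f\|_n^2=n^{-1}\sum_i f(X_i)^2$. The Euclidean norm is $|\cdot|$. The nuclear, Frobenius, spectral and Schatten norms are $\|\cdot\|_*$, $\|\cdot\|_F$, $\|\cdot\|_{\rm sp}$ and $\|\cdot\|_{S_s}$. The uniform probability measure on the unit sphere is $\mu$.

Let $h_k$ be the normalized Hermite polynomials. Let $\mathbb H_k$ be the span of the products $h_\alpha(x)=\prod_i h_{\alpha_i}(x_i)$ of total degree $k$, and $\Pi_k$ the orthogonal projection onto it. The polynomials of degree at most $p$ form the space $\mathcal P_p$. For a unit vector $u$, the function $h_{k,u}(x)=h_k(u^\top x)$ is a unit element of $\mathbb H_k$.

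We use two standard facts. First, let $\nabla^i f$ be the vector of all $d^i$ partial derivatives of order $i$. If $q\in\mathbb H_k$ and $i\le k$, the entries of $\nabla^i q$ lie in $\mathbb H_{k-i}$, and for every polynomial $f$,
$$\mathbb E[\nabla^i f\cdot\nabla^i q]=(k)_i\langle f,q\rangle,\qquad (k)_i=k!/(k-i)!.\tag{2.1}$$
Second, a vector $F$ of polynomials of degree at most $k$ satisfies the hypercontractive inequality
$$(\mathbb E|F|^s)^{1/s}\le (s-1)^{k/2}(\mathbb E|F|^2)^{1/2},\qquad s\ge2.\tag{2.2}$$
In particular, taking the maximum of $M$ such variables $|F|$ increases the largest $L^2$ norm by a factor $O(\log^{k/2}(2M))$.

Throughout, $p\ge2$ is fixed. The constants $c,C>0$ depend only on $p$ and on quantities declared fixed, and $d$ is assumed larger than such a constant. The constants never depend on the model.

A **nuclear norm model of size $m$** consists of a real vector space $\Theta$, a linear map $\theta\mapsto f_\theta$ into square integrable functions, and linear maps $A_1,\dots,A_m$ from $\Theta$ into a Hilbert space. Its penalty is
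$$\Omega(\theta)=\operatorname{tr}\sqrt{\bigl[\langle A_a\theta,A_b\theta\rangle\bigr]_{a,b\le m}}=\|A\theta\|_*,$$
where $A\theta$ is the matrix with rows $A_a\theta$. The model is chosen independently of the sample. By adding zero rows we assume $m\ge d$.

Both spaces may have infinite dimension. The map $\theta\mapsto f_\theta$ need not be injective, so latent variables are allowed. A reproducing kernel Hilbert space norm needs one row. Sums of penalties correspond to block diagonal matrices, so the definition includes the lasso, the group lasso, multiple kernel learning, and overlapped and latent nuclear norms of tensors. It also includes
$$\Omega_j(f)=\sum_{i=0}^j\operatorname{tr}\sqrt{\mathbb E[\nabla^i f\,(\nabla^i f)^\top]},\tag{2.3}$$
which has size $1+d+\dots+d^j$.

We call $\theta$ **minimal** if it has the least penalty among all parameters with the same values at $X_1,\dots,X_n$. A **penalized estimator** is a minimum-penalty interpolant, or a minimizer of
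$$\frac1{2n}\sum_{i=1}^n(Y_i-f_\theta(X_i))^2+\lambda\,\Omega(\theta)\tag{2.4}$$
for some $\lambda>0$. Here $\lambda$ may depend on the data and even on $f^*$. Every penalized estimator is minimal.

Finally, a model is **graded at degree $p$** if the following hold.

1. For every $\theta$ there is a $\theta'$ with $f_{\theta'}\in\mathcal P_p$, $\Pi_pf_{\theta'}=\Pi_pf_\theta$, $\|f_{\theta'}\|\le\|f_\theta\|$ and $\Omega(\theta')\le\Omega(\theta)$.
2. For some finite $K$, which may depend on the model, $\|\Pi_pf_\theta\|\le K\,\Omega(\theta)$ for all $\theta$.

The first condition is automatic when the model consists of polynomials of degree at most $p$. The second says that the degree-$p$ component is penalized. The penalty (1.1) satisfies both at every degree (Section 7.1).

## 3. Hermite Coefficients of a Matrix of Functions

Let $G,G',G^1,G^2,\dots$ be independent standard Gaussian vectors in $\mathbb R^d$. We need two classical inequalities. If $F$ is a polynomial with values in a finite dimensional normed space and $s\ge1$, the Maurey–Pisier inequality (Pisier, 1986) states that
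$$\bigl(\mathbb E\|F(G)-\mathbb EF(G)\|^s\bigr)^{1/s}\le\frac\pi2\Bigl(\mathbb E\Bigl\|\sum_iG_i'\,\partial_iF(G)\Bigr\|^s\Bigr)^{1/s}.\tag{3.1}$$
For matrices $T_1,\dots,T_d$ and $s\ge2$, the noncommutative Khintchine inequality (Lust-Piquard, 1986) states that
$$\Bigl(\mathbb E\Bigl\|\sum_iG_iT_i\Bigr\|_{S_s}^s\Bigr)^{1/s}\le C\sqrt s\,\Bigl(\|(T_1\cdots T_d)\|_{S_s}+\|(T_1^\top\cdots T_d^\top)\|_{S_s}\Bigr),\tag{3.2}$$
where the parentheses denote block rows. The iteration of (3.2) used below goes back to Haagerup and Pisier (1993).

**Proposition 3.1.** *Let $F$ be an $m\times m'$ matrix with entries in $\mathbb H_p$, such that $\mathbb E(FF^\top)\preceq I$ and $\mathbb E(F^\top F)\preceq I$. Then, for any $m'$,*
$$\mathbb E\|F(G)\|_{\rm sp}\le C\,d^{\lfloor p/2\rfloor/2}\log^{p/2}m.$$

*Proof.* For $\mathbf i\in[d]^p$ let $T_{\mathbf i}=\partial_{i_1}\cdots\partial_{i_p}F$, a constant matrix. By (2.1),
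$$\sum_{\mathbf i}T_{\mathbf i}T_{\mathbf i}^\top\preceq p!\,I,\qquad\sum_{\mathbf i}T_{\mathbf i}^\top T_{\mathbf i}\preceq p!\,I.\tag{3.3}$$
All derivatives of $F$ of order less than $p$ have mean zero. Applying (3.1) $p$ times therefore gives
$$\bigl(\mathbb E\|F(G)\|_{S_s}^s\bigr)^{1/s}\le\Bigl(\frac\pi2\Bigr)^p\Bigl(\mathbb E\Bigl\|\sum_{\mathbf i}G^1_{i_1}\cdots G^p_{i_p}T_{\mathbf i}\Bigr\|_{S_s}^s\Bigr)^{1/s}.$$
Now apply (3.2) to each $G^l$ in turn, conditionally on the remaining vectors, and use Minkowski's inequality. Each application turns one index into a block row index or a block column index. The right side is thus at most
$$Cs^{p/2}\sum_{S\subseteq[p]}\|T^S\|_{S_s},$$
where $T^S$ has the block $T_{\mathbf i}$ in block row $\mathbf i_S$ and block column $\mathbf i_{S^c}$.

By (3.3), every block row and every block column of $T^S$ has spectral norm at most $\sqrt{p!}$. There are $d^{|S|}$ block rows and $d^{p-|S|}$ block columns. Hence
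$$\|T^S\|_{\rm sp}^2\le p!\,\min\{d^{|S|},d^{p-|S|}\}\le p!\,d^{\lfloor p/2\rfloor}.$$
The rank of $T^S$ is at most $md^p\le m^{p+1}$. With $s=2\log m$ we get $\|T^S\|_{S_s}\le C\|T^S\|_{\rm sp}$, and the claim follows. ∎

Put
$$N=\dim\mathbb H_p=(1+o(1))\frac{d^p}{p!},\qquad W^2=\min\{m,\ d^{\lfloor p/2\rfloor}\log^pm\}.$$
Then $n_p(m)=d^p/W^2\le d^{p-1}$.

**Proposition 3.2.** *Let $M(G)$ be an $m\times m'$ matrix of measurable functions with $\|M(G)\|_*\le1$. For every orthonormal basis $q_1,\dots,q_N$ of $\mathbb H_p$,*
$$\sum_{l=1}^N\bigl\|\mathbb E[q_l(G)M(G)]\bigr\|_*^2\le CW^2.$$

*Proof.* Write $M_l=\mathbb E[q_lM]$ and $\omega^2=\sum_l\|M_l\|_*^2$, and assume $\omega>0$. Bessel's inequality gives
$$\omega^2\le m\sum_l\|M_l\|_F^2\le m\,\mathbb E\|M\|_F^2\le m.$$

For the other bound, choose $U_l$ with $\|U_l\|_{\rm sp}\le1$ and $\operatorname{tr}(U_l^\top M_l)=\|M_l\|_*$. Set
$$F=\omega^{-1}\sum_l\|M_l\|_*\,q_l\,U_l.$$
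By orthonormality, $\mathbb E(FF^\top)$ is a convex combination of the matrices $U_lU_l^\top\preceq I$. The same reasoning applies to $\mathbb E(F^\top F)$. Moreover,
$$\omega=\mathbb E\operatorname{tr}(F^\top M)\le\mathbb E\|F\|_{\rm sp},$$
so Proposition 3.1 completes the proof. ∎

For the Fourier basis of the Boolean cube, the matrix hypercontractive inequality of Ben-Aroya et al. (2008) bounds the analogous sum for square matrices by a power of $\log m$. We need a bound that holds in every basis, and this is the source of the factor $d^{\lfloor p/2\rfloor}$.

## 4. Subspaces of Small Penalty

Fix $b,B>0$ and $\delta\in(0,1)$. For $0<\tau\le\infty$, let $\mathcal O(\tau)$ be the set of unit vectors $u$ for which some $\theta$ satisfies
$$\Omega(\theta)<\tau,\qquad\|f_\theta\|\le B,\qquad\langle f_\theta,h_{p,u}\rangle>b.\tag{4.1}$$
These are the directions in which the model can correlate with a degree-$p$ ridge function at a cost below $\tau$. Each $\theta$ serves an open set of directions, so $\mathcal O(\tau)$ is open.

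**Proposition 4.1.** *Suppose that $\mu(\mathcal O(\tau))\ge\delta$ for a finite $\tau$. Then there is a linear space $\mathcal E$ of functions, of finite dimension $N'\ge cd^p$ in $L^2$, such that every $f\in\mathcal E$ equals $f_\theta$ for some $\theta$, with*
$$\Omega(\theta)\le C\tau W\|f\|\qquad\text{and}\qquad\|f\|\le C\|\Pi_pf\|.$$
*If the model is graded at degree $p$, we may take $\mathcal E\subseteq\mathcal P_p$.*

*Proof.* By inner regularity of $\mu$, finitely many parameters suffice to satisfy (4.1) on a set of measure at least $\delta/2$. On that set let $\theta(u)$ be the first of them that works, and elsewhere let $\theta(u)=0$. In the graded case, condition 1 lets us assume that each $f_{\theta(u)}$ lies in $\mathcal P_p$.

Let $U=G/|G|$ and define linear maps on $\mathbb H_p$ by
$$Lq=\mathbb E[q(G)\,\theta(U)],\qquad\Psi q=f_{Lq}.$$
The expectation is a finite linear combination. By Bessel's inequality,
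$$\|\Psi\|_F^2\le\mathbb E\|f_{\theta(U)}\|^2\le B^2.\tag{4.2}$$

We first show that $\Pi_p\Psi$ has a large trace. Let $K_x=\sum_lq_l(x)q_l$ be the reproducing kernel of $\mathbb H_p$. Then $\mathbb E\|K_G\|^2=N$ and $\langle K_G,h_{p,U}\rangle=h_p(|G|)$. The leading coefficient of $h_p$ is $1/\sqrt{p!}$, so $\mathbb Eh_p(|G|)=(1+o(1))\sqrt N$. It follows that
$$\mathbb E\|K_G-\sqrt N\,h_{p,U}\|^2=2N-2\sqrt N\,\mathbb Eh_p(|G|)=o(N).$$
With $b'=b\delta/4$ and $d$ large, the Cauchy–Schwarz inequality gives
$$\operatorname{tr}(\Pi_p\Psi)=\mathbb E\langle f_{\theta(U)},K_G\rangle\ge\frac{b\delta}2\sqrt N-B\cdot o(\sqrt N)\ge b'\sqrt N.\tag{4.3}$$

Let $\eta=b'^2/(12B^2)$, which is less than one because (4.1) forces $b<B$. We construct three subspaces of $\mathbb H_p$.

First, the singular values of $\Pi_p\Psi$ sum to at least $b'\sqrt N$. Those below $b'/(2\sqrt N)$ contribute at most half of this amount. By (4.2) and Cauchy–Schwarz, there are at least $3\eta N$ others. Hence
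$$\|\Pi_p\Psi q\|\ge\frac{b'}{2\sqrt N}\|q\|\tag{4.4}$$
on a subspace of dimension at least $3\eta N$.

Second, by (4.2),
$$\|\Psi q\|\le\frac B{\sqrt{\eta N}}\|q\|\tag{4.5}$$
on a subspace of codimension at most $\eta N$.

Third, choose an orthonormal basis greedily, with $q_l$ maximizing $\Omega(Lq)$ over unit vectors orthogonal to $q_1,\dots,q_{l-1}$. The rows of the matrices $A\theta(u)$ span a finite dimensional space. Proposition 3.2 therefore applies to $M=A\theta(U)/\tau$, and gives
$$\sum_l\Omega(Lq_l)^2\le C\tau^2W^2.$$
The terms are nonincreasing. Consequently
$$\Omega(Lq)\le\frac{C\tau W}{\sqrt{\eta N}}\|q\|\tag{4.6}$$
on the orthogonal complement of the first $\lfloor\eta N\rfloor$ basis vectors.

The intersection of the three subspaces has dimension at least $\eta N$, and $\Psi$ is injective on it by (4.4). Let $\mathcal E$ be its image. Comparing (4.5) and (4.6) with (4.4) gives the two inequalities. ∎

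## 5. Lower Bounds

### 5.1 Rademacher Complexity

For a class $\mathcal F$ and independent uniform signs $\varepsilon_i$, write
$$\mathfrak R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\varepsilon_if(X_i).$$
The first bound applies to every nuclear norm model, graded or not.

**Proposition 5.1.** *Fix $b,B>0$. Let $\mathcal F=\{f_\theta:\Omega(\theta)\le\tau\}$, $0<\tau<\infty$, be a ball in a nuclear norm model of size $m$. Suppose that for every unit $u$ it contains an $f$ with $\|f\|\le B$ and $\langle f,h_{p,u}\rangle>b$. Then for all $n\ge1$,*
$$\mathfrak R_n(\mathcal F)\ge c\sqrt{n_p(m)/n}.$$

*Proof.* The set $\mathcal O(2\tau)$ is the whole sphere. By Proposition 4.1, $\mathcal F$ contains the $L^2$ ball of radius $c/W$ in $\mathcal E$. Let $\phi$ be the vector formed by an orthonormal basis of $\mathcal E$. The Khintchine–Kahane inequality gives
$$\mathfrak R_n(\mathcal F)\ge\frac c{Wn}\,\mathbb E\Bigl|\sum_i\varepsilon_i\phi(X_i)\Bigr|\ge\frac c{Wn}\,\mathbb E\Bigl(\sum_i|\phi(X_i)|^2\Bigr)^{1/2}\ge\frac{c\,\mathbb E|\phi(X)|}{W\sqrt n}.$$

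Let $\psi=\Pi_p\phi$, taken coordinatewise. Proposition 4.1 gives $\mathbb E[\phi\cdot\psi]\ge cN'$, and (2.2) gives $\mathbb E|\psi|^4\le CN'^2$. By Hölder's inequality,
$$cN'\le(\mathbb E|\phi|)^{1/2}(\mathbb E|\phi|^2)^{1/4}(\mathbb E|\psi|^4)^{1/4}\le C(\mathbb E|\phi|)^{1/2}N'^{3/4}.$$
Thus $\mathbb E|\phi|\ge c\sqrt{N'}\ge cd^{p/2}$. ∎

### 5.2 Risk of Penalized Estimators

A large Rademacher complexity does not by itself show that a particular estimator fails. For that we use $\mathcal E$ to interpolate arbitrary values, which requires control of a Gram matrix.

**Proposition 5.2.** *Fix $c_0>0$. Let $\phi$ be the vector formed by an orthonormal basis of a subspace $\mathcal E\subseteq\mathcal P_p$ of dimension $N'\ge c_0d^p$. For $n\le d^{p-1}$, the matrix $\Gamma=[\phi(X_i)\cdot\phi(X_l)]_{i,l\le n}$ satisfies*
$$\mathbb E\|\Gamma-N'I\|_{\rm sp}\le CN'd^{-1/2}\log^{p+1}d.$$

*Proof.* We begin with the diagonal, whose entries have mean $N'$. Let $\chi$ be the vector formed by an orthonormal basis of $\mathcal P_{p-1}$. For a unit vector $v$ and $f\in\mathcal P_p$, we have $\partial_vf\in\mathcal P_{p-1}$ and $\|\partial_vf\|\le\sqrt p\,\|f\|$. Hence
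$$|\partial_v\phi(x)|=\sup_{f\in\mathcal E,\ \|f\|=1}\partial_vf(x)\le\sqrt p\,|\chi(x)|.$$
The Gaussian Poincaré inequality and (2.2) now give
$$\operatorname{Var}|\phi(X)|^2\le4p\,\mathbb E\bigl[|\phi|^2|\chi|^2\bigr]\le CN'd^{p-1}\le CN'^2/d.$$
Since $|\phi|^2$ has degree at most $2p$, it follows that
$$\mathbb E\max_i|\Gamma_{ii}-N'|\le CN'd^{-1/2}\log^pd.$$

Let $\Gamma^\circ$ be the off-diagonal part and $z=\mathbb E\|\Gamma^\circ\|_{\rm sp}$. Each off-diagonal entry has degree at most $2p$ and second moment $N'$. Therefore $\mathbb E\max_{i\ne l}\Gamma_{il}^2\le CN'\log^{2p}d$.

For $S\subseteq[n]$, let $\Gamma_{S,S^c}$ be the corresponding submatrix, padded with zeros. Its average over all $S$ is $\Gamma^\circ/4$. Given $(X_l)_{l\notin S}$, its rows indexed by $S$ are independent, with second moment matrix $\Gamma_{S^c,S^c}$.

Rudelson's inequality (see Vershynin, 2012, Theorem 5.48) states that a matrix $R$ with at most $n$ independent rows $R_i$, of common second moment $\Sigma$, satisfies
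$$\mathbb E\|R\|_{\rm sp}^2\le2n\|\Sigma\|_{\rm sp}+C\log(2n)\,\mathbb E\max_i|R_i|^2.$$
Applying it conditionally, and using $\mathbb E\|\Gamma\|_{\rm sp}\le2N'+z$, we obtain
$$z^2\le16\max_S\mathbb E\|\Gamma_{S,S^c}\|_{\rm sp}^2\le Cn\bigl(z+N'\log^{2p+1}d\bigr).$$
Hence $z\le C(n+\sqrt{nN'}\log^{p+1}d)$. The claim follows because $n\le CN'/d$. ∎

The next statement does not involve the responses, so it applies to any loss function and any tuning.

**Proposition 5.3.** *Fix $b,B,\delta$. Consider a model of size $m$ that is graded at degree $p$, and let $n\le c\,n_p(m)$. There is a deterministic set $\mathcal U$ with $\mu(\mathcal U)\ge1-\delta$ such that the following holds with probability at least $1-\delta$. Every minimal $\theta$ with $\|f_\theta\|\le B$ and $\|f_\theta\|_n\le B$ satisfies*
$$|\langle f_\theta,h_{p,u}\rangle|\le b\qquad\text{for all }u\in\mathcal U.$$

*Proof.* Let $\tau_0=\sup\{\tau:\mu(\mathcal O(\tau))\le\delta\}$. By condition 2, $\mathcal O(\tau)$ is empty for small $\tau$, so $\tau_0>0$. The set $\mathcal O(\tau_0)$ is the increasing union of the sets $\mathcal O(\tau)$ with $\tau<\tau_0$, and so has measure at most $\delta$. Let $\mathcal U$ be its complement.

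It suffices to show that every $\theta$ in the statement has $\Omega(\theta)<\tau_0$. Indeed, for $u\in\mathcal U$ neither $\theta$ nor $-\theta$ can satisfy (4.1). There is nothing to show if $\tau_0=\infty$.

Otherwise $\mu(\mathcal O(2\tau_0))>\delta$, and Proposition 4.1 provides a space $\mathcal E\subseteq\mathcal P_p$. By Proposition 5.2 and Markov's inequality, $\Gamma\succeq N'I/2$ with probability at least $1-\delta$.

On this event, let $y$ be the vector of values $f_\theta(X_i)$. Its interpolant $f\in\mathcal E$ of least $L^2$ norm has
$$\|f\|^2=y^\top\Gamma^{-1}y\le2B^2n/N'.$$
Since $\theta$ is minimal,
$$\Omega(\theta)\le C\tau_0W\|f\|\le C\tau_0\sqrt{n/n_p(m)}<\tau_0$$
when $c$ is small enough. ∎

We now take a single-index target
$$f^*(x)=\sigma(u^\top x),\qquad\sigma=\sum_{k\ge0}a_kh_k,\qquad Y=f^*(X)+\text{noise}.\tag{5.1}$$
The link $\sigma$ is fixed and square integrable. The noise is independent and centered, with a fixed law of finite variance, and may be zero.

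**Proposition 5.4.** *Fix $\epsilon,\delta>0$ and a finite set $\mathcal K$ of degrees, each at least two. Suppose that the model is graded at each $p\in\mathcal K$ and that $n\le c\min_{p\in\mathcal K}n_p(m)$. For all $u$ outside a set of measure $\delta$, with probability at least $1-\delta$, every penalized estimator $\hat f$ satisfies*
$$\|\hat f-f^*\|^2\ge\sum_{p\in\mathcal K}a_p^2-\epsilon.$$

*Proof.* Comparison with $\theta=0$ in (2.4) gives $\|\hat f\|_n^2\le4n^{-1}\sum_iY_i^2$. This also holds for an interpolant. By Markov's inequality we can fix $B\ge2\|f^*\|$ so that $\|\hat f\|_n\le B$ with probability at least $1-\delta/2$.

If $\|\hat f\|>B$, the risk exceeds $\|f^*\|^2$ and we are done. Otherwise apply Proposition 5.3 at each degree in $\mathcal K$, with $\delta/(2|\mathcal K|)$ in place of $\delta$. The functions $h_{p,u}$ are orthonormal, so
$$\|\hat f-f^*\|^2\ge\sum_{p\in\mathcal K}(|a_p|-b)_+^2.$$
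It remains to choose $b$ small. ∎

## 6. Excess Risk Bounds for Derivative Penalties

We now show that the penalties (2.3) attain the lower bound. Once the problem is written as a matrix regression, the argument follows Negahban and Wainwright (2011), combined with the small-ball method.

Let $f^*(x)=g(Q^\top x)$ depend on $r\ge1$ directions. Its projection $f^\circ$ onto $\mathcal P_p$ depends on the same directions. Put $\xi=Y-f^\circ(X)$, and assume that for a fixed $\nu\ge0$,
$$(\mathbb E|\xi|^s)^{1/s}\le\varsigma s^\nu\qquad\text{for all }s\ge2.\tag{6.1}$$
For a fixed link of polynomial growth and Gaussian noise, this holds with $\varsigma$ independent of $d$. For $1\le j\le p/2$ and $n\ge d$, define
$$\Lambda^2=\frac{d^{p-j}(\log n)^{2\nu+p+2}}n.$$

**Proposition 6.1.** *Fix $\delta>0$. Let $\hat f$ minimize (2.4) over $\mathcal P_p$ with the penalty $\Omega_j$. Suppose that $r^j\Lambda^2\le c$, and that $\lambda>0$ satisfies $\lambda\ge C\varsigma\Lambda$. Then with probability at least $1-\delta$,*
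$$\|\hat f-f^*\|^2\le\|f^\circ-f^*\|^2+Cr^j\lambda^2.$$

*Proof.* Let $Df$ be the block diagonal matrix whose $i$th block, for $0\le i\le j$, has as its rows the Hermite coefficients of the entries of $\nabla^if$. Let $D_if$ retain only block $i$. Then
$$\Omega_j(f)=\|Df\|_*,\qquad\|Df\|_F\le C\|f\|,\qquad\operatorname{rank}(Df^\circ)\le(j+1)r^j.$$
Define $Z=\sum_{k=0}^pZ_k$, where
$$Z_k(x)=\frac1{(k)_i}\sum_{h_\alpha\in\mathbb H_k}h_\alpha(x)\,D_ih_\alpha,\qquad i=\min(k,j).$$
By (2.1), $f(x)=\operatorname{tr}(Z(x)^\top Df)$ for all $f\in\mathcal P_p$.

We first bound the second moments of $Z$. For a unit vector $a$, the quantity $\mathbb E|Z_k^\top a|^2$ is the squared Frobenius norm of the map $q\mapsto(D_iq)^\top a/(k)_i$ on $\mathbb H_k$. This map is a contraction by (2.1), and its rank is at most $\dim\mathbb H_{k-i}\le d^{p-j}$. Similarly, for a unit vector $a'$, $\mathbb E|Z_ka'|^2$ is the squared Frobenius norm of a contraction of rank at most $d^i\le d^{p-j}$. Thus
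$$\|\mathbb E(ZZ^\top)\|_{\rm sp}+\|\mathbb E(Z^\top Z)\|_{\rm sp}\le Cd^{p-j},\qquad\mathbb E\|Z\|_F^2\le Cd^p.\tag{6.2}$$

For independent centered $d_1\times d_2$ matrices $S_l$, Tropp (2016) gives
$$\mathbb E\Bigl\|\sum_lS_l\Bigr\|_{\rm sp}\le C\sqrt{v\log(d_1+d_2)}+C\log(d_1+d_2)\bigl(\mathbb E\max_l\|S_l\|_{\rm sp}^2\bigr)^{1/2},$$
where $v$ is the larger of the spectral norms of $\sum_l\mathbb E(S_lS_l^\top)$ and $\sum_l\mathbb E(S_l^\top S_l)$.

Take $S_l=\xi_lZ(X_l)$, which is centered because $\xi$ is orthogonal to $\mathcal P_p$. Cauchy–Schwarz, (2.2), (6.1) and (6.2) give $v\le Cn\varsigma^2d^{p-j}$. Moments of order $\log n$ give
$$\mathbb E\max_l\|S_l\|_{\rm sp}^2\le C\varsigma^2d^p(\log n)^{2\nu+p}.$$
Our hypothesis implies $n\ge d^{p-j}\ge d^j$. The same calculation applies with random signs in place of $\xi_l$, so
$$\mathbb E\Bigl\|\frac1n\sum_l\xi_lZ(X_l)\Bigr\|_{\rm sp}\le C\varsigma\Lambda,\qquad\mathbb E\Bigl\|\frac1n\sum_l\varepsilon_lZ(X_l)\Bigr\|_{\rm sp}\le C\Lambda.\tag{6.3}$$

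With probability at least $1-\delta/2$, the first norm in (6.3) is at most $\lambda/2$. Let $\Delta=\hat f-f^\circ$. Write $D\Delta=M'+M''$, where $M''$ is the projection of $D\Delta$ onto the orthogonal complements of the row and column spaces of $Df^\circ$. Then $M'$ has rank at most $Cr^j$, and
$$\|Df^\circ+M''\|_*=\|Df^\circ\|_*+\|M''\|_*.$$
Comparing the objective at $\hat f$ and $f^\circ$ yields
$$\|\Delta\|_n^2\le3\lambda\|M'\|_*-\lambda\|M''\|_*.$$
Since $\|M'\|_*\le Cr^{j/2}\|\Delta\|$, we conclude that
$$\Omega_j(\Delta)\le C_1r^{j/2}\|\Delta\|,\qquad\|\Delta\|_n^2\le C\lambda r^{j/2}\|\Delta\|.\tag{6.4}$$

Finally, let $\mathcal C=\{f\in\mathcal P_p:\|f\|=1,\ \Omega_j(f)\le C_1r^{j/2}\}$. Mendelson's small-ball inequality (Tropp, 2015, Proposition 5.1) states that with probability at least $1-e^{-t^2/2}$,
$$\inf_{f\in\mathcal C}\|f\|_n\ge\frac14\inf_{f\in\mathcal C}\mathbb P\bigl(|f(X)|\ge\tfrac12\bigr)-2\,\mathfrak R_n(\mathcal C)-\frac t{4\sqrt n}.$$
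The first term is at least a positive constant, by (2.2) and the Paley–Zygmund inequality. By (6.3), $\mathfrak R_n(\mathcal C)\le Cr^{j/2}\Lambda$. So the infimum is at least $c$ with probability at least $1-\delta/2$.

Together with (6.4), this gives $\|\Delta\|\le C\lambda r^{j/2}$. The claim follows because $\Delta$ is orthogonal to $f^\circ-f^*$. ∎

The penalty $\Omega_j$ has size of order $d^j$ and needs about $d^{p-j}$ samples, which matches the first term of (1.2). At $j=\lfloor p/2\rfloor$ it matches the second. Combining the bounds gives the exact limiting risk.

**Proposition 6.2.** *Consider (5.1) with a link of polynomial growth, Gaussian noise and $u\sim\mu$. Let $d\to\infty$ with $n=\lfloor d^\beta\rfloor$, where $t<\beta<t+1$ for an integer $t\ge1$. Fix $1\le j\le t$ and put*
$$\rho=\sum_{k>t+j}a_k^2.$$

*(a) The penalty $\Omega_j$ on $\mathcal P_{t+j}$, with $\lambda=d^{-(\beta-t)/4}$, gives $\|\hat f-f^*\|^2\to\rho$ in probability.*

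*(b) Consider any models that are graded at all degrees above $t+j$. Suppose that their size satisfies $m\le d^{j+o(1)}$ if $j<t$, and $\log m\le d^{o(1)}$ if $j=t$. Then for each $\epsilon>0$, with probability tending to one, every penalized estimator has $\|\hat f-f^*\|^2\ge\rho-\epsilon$.*

*Proof.* Part (a) is Proposition 6.1 with $p=t+j$, since $\Lambda=o(\lambda)$ and $\lambda\to0$. For (b), each fixed $p>t+j$ has $n_p(m)\ge d^{t+1-o(1)}$, so that $n=o(n_p(m))$. Apply Proposition 5.4 with $\epsilon/2$, with arbitrarily small $\delta$, and with a finite set of such degrees that carries all but $\epsilon/2$ of $\rho$. ∎

## 7. Examples

### 7.1 Gradient Penalties

For weights $w_k\in(0,\infty]$, consider
$$\Omega(f)=\operatorname{tr}\Bigl(\sum_{k\ge1}w_k\,\mathbb E\bigl[\nabla\Pi_kf\,(\nabla\Pi_kf)^\top\bigr]\Bigr)^{1/2}$$
on a space of functions of finite penalty that is closed under each $\Pi_k$. Constant weights give (1.1), and general weights give the convex penalty of Follain and Bach (2024).

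The model has size $d$. The trace of the square root is monotone, so
$$\Omega(f)\ge\Omega(\Pi_pf)\ge\sqrt{pw_p}\,\|\Pi_pf\|.$$
Hence the model is graded at every degree. However the weights are chosen as functions of $d$, and however $\lambda$ is tuned, learning degree $p$ requires $n\ge cd^{p-1}$. This remains true when the linear part of the link already reveals $u$.

Replacing the nuclear norm by a Schatten quasi-norm of exponent $a<1$ changes the bound $m$ in Proposition 3.2 to $m^{2/a-1}$. The rest of the proof uses only homogeneity and continuity of the penalty. Global minimizers therefore require $n\ge cd^{p+1-2/a}$, and no fixed exponent removes the dependence on $p$.

### 7.2 Tensor Regression

Consider regression on the monomials of degree at most $p$, with the coefficients arranged in tensors. Penalize any sum of nuclear norms of linear images of these tensors and of finitely many auxiliary variables, so that zero penalty forces the top-degree tensor to vanish. Such a model is graded at degree $p$.

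If its size is polynomial in $d$, Proposition 5.4 shows that it needs $d^{\lceil p/2\rceil}/\log^pd$ samples, up to a constant, for a single-index polynomial of degree $p$. Thus no other matrix representation improves the exponent of the square unfolding in this regression problem. For cubics the exponent is $2$.

### 7.3 Convex Relaxations of Neural Networks

The symmetric convex hull of the ReLU units $(u^\top x)_+$, $|u|=1$, has Rademacher complexity $O(\sqrt{d/n})$. Suppose that we replace it by a ball in an arbitrary nuclear norm model with $\log m\le d^{1/2-\kappa}$, for a fixed $\kappa>0$.

The ReLU has $a_p\ne0$ for every even $p$. If the ball approximates every unit to within $|a_p|/4$ in $L^2$, Proposition 5.1 gives
$$\mathfrak R_n\ge c\sqrt{d^{\kappa p}/n}.$$
Since $p$ is arbitrary, such relaxations cannot combine approximation error $\epsilon$ with complexity $C(\epsilon)d^K/\sqrt n$ for an exponent $K$ independent of $\epsilon$. This answers the question of Bach (2017) in the negative for nuclear norm relaxations.

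### 7.4 A Model That Is Not Graded

The grading hypothesis cannot simply be dropped from Proposition 5.3, because a model can read the data in one region and predict in another.

Let $p\ge3$ be odd and write $\mathbb R^{d+1}=\mathbb Re_0\oplus\mathbb R^d$. The parameter is a symmetric matrix $M$ on $(\mathbb R^{d+1})^{\otimes p}$, with penalty $\|M\|_*$. Let $S_v$ be the average of the $p$ operators that apply $e_0v^\top+ve_0^\top$ to one tensor factor. Define $w\in\mathbb R^d$ by $w^\top v=\operatorname{tr}(MS_v)$. Let $T$ be the projection of $2^pMe_0^{\otimes p}$ onto $(\mathbb R^d)^{\otimes p}$.

For a unit vector $u$, the operator $S_u$ has norm one. Its eigenvalues $\pm1$ are simple, with eigenvectors $z_\pm=2^{-p/2}(e_0\pm u)^{\otimes p}$. The matrices of least nuclear norm with $w=u$ are therefore
$$sz_+z_+^\top-(1-s)z_-z_-^\top,\qquad0\le s\le1.$$
All of them have $T=u^{\otimes p}$.

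Let the model predict $w^\top x$ on the centered ball of Gaussian measure $1/2$. Outside the ball, let it predict the Hermite polynomial with coefficient tensor $T$, plus an unpenalized function of finite support. With $n=3d$, the sample points in the ball span $\mathbb R^d$ with high probability. Every minimal interpolant of $u^\top x$ then equals $h_{p,u}$ almost everywhere outside the ball. Its inner product with $h_{p,u}$ tends to $1/2$ for every $u$, and its population and empirical norms stay bounded.

## 8. Summary

We determined the sample complexity of nuclear norm regularization for Gaussian multi-index regression, up to logarithmic factors. Learning degree $p$ costs $d^{p-1}$ samples with the gradient penalty. Penalizing higher derivatives lowers this to $d^{\lceil p/2\rceil}$, and no nuclear norm of size $\exp(d^{o(1)})$ has a smaller exponent. The lower bound holds for Rademacher complexity in all models, and for the risk of penalized estimators in graded models. It does not cover penalties built from the training sample, or general semidefinite relaxations such as the sum-of-squares norms of Barak and Moitra (2016).
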